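# A short proof of Tuy's saddle point stability theorem on locally compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy's stability theorem for the saddle points of a parametrized quasiconvex-quasiconcave function is given a short, self-contained proof on locally compact convex domains. The original statement, in reflexive Banach spaces, omits local compactness. This is shown to be exactly the condition on the domains under which that statement is true, for the norm or the weak topology.

*Mathematics Subject Classification:* 49J35, 90C31, 90C47.

*Key words and phrases:* Parametric minimax problem. Saddle value. Stability of saddle points. Local compactness.

## 1. Introduction

Consider nonempty closed convex subsets $C,D$ of Hausdorff topological vector spaces $X,Y$, a topological space $\Omega$ of parameters, and a function $F:\Omega\times C\times D\to\mathbb R$. Put

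$$f(u,x)=\sup_{y\in D}F(u,x,y),\qquad g(u,y)=\inf_{x\in C}F(u,x,y),$$

$$\gamma(u)=\inf_{x\in C}f(u,x),\qquad \eta(u)=\sup_{y\in D}g(u,y).$$

The saddle points of $F(u,\cdot,\cdot)$ form the set

$$S(u)=\{(x,y)\in C\times D\mid f(u,x)\le g(u,y)\}.$$

We always have $g\le F\le f$ and $g\le\eta\le\gamma\le f$. At a saddle point these five quantities therefore equal one real number, the saddle value $\sigma(u)$. It follows that, whenever $S(u)\ne\emptyset$,

$$S(u)=C^*(u)\times D^*(u),\quad C^*(u)=\operatorname*{argmin}_{C}f(u,\cdot),\quad D^*(u)=\operatorname*{argmax}_{D}g(u,\cdot).\tag{1}$$

The stability problem asks whether saddle points survive a small change of $u$, and whether $\sigma$ is then continuous and $S$ upper semi-continuous.

Golshtein [5] treated this problem for jointly continuous functions in finite dimensions. The main result of Tuy [13, Theorem 5] assumes only semi-continuity, together with compactness of two level sets at a single parameter value. Its proof passes through a continuity theorem for marginal functions, an intersection lemma, three existence theorems and two semi-continuity theorems. It is the only proof we know; the later chapter [14] treats the same subject, but we have seen only its abstract.

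Our purpose is to prove the theorem directly, including the minimax theorem on which it rests. One correction is necessary. The theorem is stated in [13] for arbitrary closed convex sets in reflexive Banach spaces, and **in that generality it is false**. We prove it when $C$ and $D$ are locally compact, as they always are in finite dimensions. We then show that it fails for every other pair $C,D$ allowed in [13], with either the norm or the weak topologies. Thus the proof covers every pair of domains for which the theorem is true, with the original hypotheses on $F$ and all the original conclusions.

The ingredients are classical. Lemma 1 is one half of Berge's maximum theorem [3]. Lemma 2 is a form of Sion's theorem [11], found in [13, Theorem 2(i)]. Its proof rearranges the connectedness method of Wu [15], Tuy [12] and Joó [7], for which see also Komiya [9], Kindler [8], and Frenk and Kassay [4]. The idea of confining a convex level set by a compact barrier is used in [13, Theorem 1] and is familiar from parametric programming (cf. [2], [6]).

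The simplification comes from two choices.

- We intersect the level sets for all heights above $\eta$ at once. One connectedness argument and one use of compactness then give an optimal point, with no critical point on a segment and no approximating sequence.
- We work with the minimum of $f$ and the maximum of $g$ over two fixed compact sets. Their semi-continuity shows that the hypotheses persist near the given parameter, and their equality then gives continuity of $\sigma$. The theorem on marginal functions over noncompact sets and the separate theorems on $\gamma$ and $\eta$ are no longer needed.

Sections 2 and 3 contain the two lemmas. Section 4 proves the stability theorem and recovers the one-sided theorem of [13] and Golshtein's theorem. Section 5, which the proof does not use, shows that local compactness is necessary.

We write lsc and usc for lower and upper semi-continuous. Neighborhoods and boundaries are relative to $C$ or $D$. "By symmetry" refers to exchanging $x$ with $y$ and replacing $F$ by $-F$.

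## 2. Marginal Functions over a Compact Set

**Lemma 1.** *Let $K$ be a compact space and $h:\Omega\times K\to(-\infty,+\infty]$ be lsc. Then $u\mapsto\min_K h(u,\cdot)$ is lsc, where $\min\emptyset=+\infty$.*

*Proof.* If the minimum at $u$ exceeds $r$, the open set $\{h>r\}$ contains $\{u\}\times K$. Cover $\{u\}\times K$ by finitely many open rectangles $U_i\times V_i\subset\{h>r\}$ with $u\in U_i$. The minimum then exceeds $r$ throughout $\bigcap_iU_i$. ∎

## 3. The Minimax Lemma

In this section the parameter is fixed and omitted from the notation.

**Lemma 2.** *Let $F(x,y)$ be quasiconvex and lsc in $x$, quasiconcave in $y$, and usc in $y$ on each line segment. Suppose that $\{x\in C\mid\max_{y\in N}F(x,y)\le\beta\}$ is compact for some nonempty finite $N\subset D$ and some real $\beta>\eta$. Then $f(\bar x)\le\eta$ for some $\bar x\in C$.*

*Proof.* We need a point common to all the closed convex sets

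$$A(y,r)=\{x\in C\mid F(x,y)\le r\},\qquad y\in D,\ r>\eta .$$

By hypothesis one finite intersection of these sets is compact, so it is enough to show that all finite intersections are nonempty. Call a convex set $B\subset C$ a *transversal* if it meets every $A(y,r)$. By the definition of $\eta$, the set $C$ is a transversal. Hence it suffices to prove that if $B$ is a transversal, so is each $B\cap A(a,r)$.

Suppose instead that $B\cap A(a,r)\cap A(b,s)=\emptyset$. Lowering the larger of $r,s$, we may take $s=r$. For $y\in[a,b]$ consider the convex set

$$B_y=\{x\in B\mid F(x,y)<r\}.$$

It is nonempty, since $B$ meets $A(y,t)$ for $\eta<t<r$. By quasiconcavity it is covered by the closed sets $A(a,r)$ and $A(b,r)$, which have no common point in $B$. Being connected, $B_y$ meets exactly one of them. So the two sets

$$I_c=\{y\in[a,b]\mid F(x,y)<r\text{ for some }x\in B\cap A(c,r)\},\qquad c=a,b,$$

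partition $[a,b]$. Both are open in $[a,b]$ by upper semi-continuity, and $a\in I_a$, $b\in I_b$. This contradicts the connectedness of $[a,b]$. ∎

## 4. The Stability Theorem

For nonempty finite sets $M\subset C$, $N\subset D$ and real numbers $\alpha,\beta$, write

$$C_N(u)=\{x\in C\mid \max_{y\in N}F(u,x,y)\le\beta\},\qquad D_M(u)=\{y\in D\mid \min_{x\in M}F(u,x,y)\ge\alpha\}.$$

**Theorem 1.** *Let $C,D$ be locally compact. Let $F$ be quasiconvex in $x$, quasiconcave in $y$, lsc in $(u,x)$ and usc in $(u,y)$. Assume that at some $u^*\in\Omega$:*

(MN) *for some $M,N$ and some $\alpha<\gamma(u^*)$, $\beta>\eta(u^*)$, the sets $C_N(u^*)$ and $D_M(u^*)$ are nonempty and compact.*

*Then $u^*$ has an open neighborhood $U$ on which $S(u)=C^*(u)\times D^*(u)\neq\emptyset$, the saddle value $\sigma$ is continuous, and the set-valued map $S$ is usc.*

*Proof.* **Step 1: a fixed parameter.** Call $u$ *regular* if $\alpha<\gamma(u)$, $\eta(u)<\beta$, and $C_N(u)$, $D_M(u)$ are compact. For such $u$, Lemma 2 and its symmetric form give $\bar x,\bar y$ with

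$$f(u,\bar x)\le\eta(u)\le\gamma(u)\le g(u,\bar y).$$

Thus $(\bar x,\bar y)\in S(u)$. Since $f=g=\sigma(u)$ at every saddle point,

$$\alpha<\sigma(u)<\beta,\qquad\emptyset\ne S(u)\subset C_N(u)\times D_M(u).\tag{2}$$

The point $u^*$ is regular. Fix $x^*\in C^*(u^*)$.

**Step 2: confining the level sets.** Let $K$ be a compact neighborhood of $C_N(u^*)$. At $u=u^*$ we have

$$\max_{y\in N}F(u,x^*,y)<\beta<\min_{x\in\partial K}\,\max_{y\in N}F(u,x,y).\tag{3}$$

The left side is usc in $u$, and the right side is lsc by Lemma 1, so (3) holds near $u^*$. For these $u$ the convex set $C_N(u)$ contains $x^*\in K$ and misses $\partial K$, hence lies in $K$. Treating $D_M(u)$ by symmetry, we obtain a compact $L\subset D$ and an open $U\ni u^*$ with

$$C_N(u)\subset K,\qquad D_M(u)\subset L\qquad\text{for all }u\in U.\tag{4}$$

These level sets are closed, and therefore compact.

**Step 3: existence and continuity.** By Lemma 1 the functions

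$$p(u)=\min_{K}f(u,\cdot),\qquad q(u)=\max_{L}g(u,\cdot)$$

are lsc and usc, respectively. At $u^*$ both equal $\sigma(u^*)\in(\alpha,\beta)$, so we may shrink $U$ until $p>\alpha$ and $q<\beta$ on $U$. For $u\in U$, (4) gives $f(u,\cdot)>\beta$ outside $K$ and $g(u,\cdot)<\alpha$ outside $L$. Hence

$$\gamma(u)\ge\min\{p(u),\beta\}>\alpha,\qquad\eta(u)\le\max\{q(u),\alpha\}<\beta.$$

So every $u\in U$ is regular. By (2) and (4), $\emptyset\ne S(u)\subset K\times L$. Consequently (1) holds and $p=\sigma=q$ on $U$. Being both lsc and usc, $\sigma$ is continuous there.

**Step 4: upper semi-continuity of $S$.** Let $u_0\in U$ and let $W\supset S(u_0)$ be open. The lsc function $f(u,x)-g(u,y)$ is positive on the compact set $(K\times L)\setminus W$ when $u=u_0$. By Lemma 1 this remains true for $u\in U$ near $u_0$, and then $S(u)\subset W$. ∎

**Remark 1.** Local compactness was used only to obtain (4). For arbitrary $C,D$, the theorem therefore remains true whenever (4) holds for some compact $K,L$ and some neighborhood $U$ of $u^*$.

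The same steps give the one-sided result [13, Theorem 4], again with local compactness added. Its counterpart [13, Theorem 4b] follows by symmetry.

**Corollary 1.** *Let $C$ be locally compact. Let $F$ be quasiconvex in $x$, quasiconcave in $y$, lsc in $(u,x)$, continuous in $u$, and usc in $y$ on each line segment. Suppose that $\beta>\eta(u^*)$ and $C_N(u^*)$ is compact. Then $\gamma(u^*)=\eta(u^*)$, the function $\gamma$ is lsc at $u^*$, and for $u$ near $u^*$ the sets $C_N(u)$ are nonempty and lie in one compact set.*

*Proof.* Lemma 2 gives $x^*$ with $f(u^*,x^*)=\gamma(u^*)=\eta(u^*)<\beta$. The argument from (3) gives $x^*\in C_N(u)\subset K$ near $u^*$. There $\gamma$ is bounded below by the lsc function $\min\{p,\beta\}$, with equality at $u^*$. ∎

Golshtein's theorem, in the form of [13, Corollary 5], is the finite-dimensional case of the next statement.

**Corollary 2.** *In Theorem 1, condition* (MN) *may be replaced by the assumption that $S(u^*)$ is nonempty and compact.*

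*Proof.* By (1), $C^*(u^*)$ is compact, so it has a compact neighborhood $K$. The open sets $\{x\mid F(u^*,x,y)>r\}$, with $y\in D$ and $r>\sigma(u^*)$, cover $\partial K$. Choose a nonempty finite subfamily covering $\partial K$. Let $N$ consist of the corresponding points $y$, and let $\beta$ be the least of the numbers $r$. The closed convex set $C_N(u^*)$ contains $C^*(u^*)$ and misses $\partial K$, so it lies in $K$ and is compact. By symmetry, (MN) holds. ∎

## 5. Necessity of Local Compactness

The proof of [13, Theorem 1] treats the shell $\{x\in C\mid\delta\le\operatorname{dist}(x,E)\le2\delta\}$ around a compact set $E$ as compact. For $C=\ell^2$ and $E=\{0\}$, this shell is neither norm compact nor weakly compact. The following example shows that the gap cannot be filled. From now on, $\Omega_0=\{0,1,\frac12,\frac13,\dots\}\subset\mathbb R$.

**Example.** Let $\Omega=\Omega_0$, $C=\ell^2$, $D=\{0\}$, and

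$$T=\{(u,x)\mid x_k\ge0\text{ and }(u-\tfrac1k)x_k=0\text{ for all }k\ge1\}.$$

The section of $T$ at $u=0$ is $\{0\}$, and its section at $u=1/n$ is the ray through the $n$th unit vector. Define

$$F(u,x,0)=-\sum_{k\ge1}\frac{x_k}{k}\ \text{ on }T,\qquad F(u,x,0)=1\ \text{ off }T.$$

The set $\{F\le r\}$ is the whole space if $r\ge1$, and is $T\cap\{-\sum x_k/k\le r\}$ otherwise. It has convex sections and is closed even when $\ell^2$ carries the weak topology. So $F$ is quasiconvex in $x$, and lsc in $(u,x)$ for both topologies. It is continuous in $u$, because for fixed $x$ it is constant near $u=0$.

Condition (MN) holds at $u^*=0$ with $M=N=\{0\}$ and $\beta=-\alpha=\frac12$, both level sets being singletons. Yet $\gamma(0)=\eta(0)=0$, while $\gamma(1/n)=\eta(1/n)=-\infty$. No saddle point exists at any $u\ne0$.

To treat all domains we use two standard facts about Banach spaces.

- (Day; see [10, Section 2.8].) Each point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set.
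- (Bessaga and Pełczyński; see [1, Section 1.5].) A weakly null sequence of unit vectors has a basic subsequence. In particular, the closed linear spans of the tails of that subsequence have intersection $\{0\}$.

**Theorem 2.** *Let $X,Y$ be reflexive Banach spaces, each carrying its norm or its weak topology. If $C$ or $D$ is not locally compact, there is a function $F$ on $\Omega_0\times C\times D$ that satisfies all the other hypotheses of Theorem 1 with $u^*=0$, and for which $S$ is not usc at $0$.*

*Proof.* By symmetry, assume that $C$ is not locally compact. We first translate $C$ so that $0\in C$ and find nonzero $x_n\in C$ such that $x_n/\|x_n\|\to0$ weakly, while no subsequence of $(x_n)$ tends to $0$ in the chosen topology.

For the norm topology, take a bounded sequence in $C$ with no norm convergent subsequence. Pass to a weakly convergent subsequence and place the origin at its limit, which lies in $C$. After finitely many terms are discarded, $\inf_n\|x_n\|>0$, and the sequence has the required properties.

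For the weak topology, place the origin at a point of $C$ with no compact neighborhood. By reflexivity, all its weak neighborhoods in $C$ are unbounded. Hence $(0,0)$ lies in the weak closure of the bounded set

$$\{(x/\|x\|,\,1/\|x\|)\mid x\in C,\ \|x\|\ge1\}\subset X\times\mathbb R.$$

Day's result gives $x_n\in C$ with $x_n/\|x_n\|\to0$ weakly and $\|x_n\|\to\infty$. No subsequence of $(x_n)$ converges weakly.

In either case, pass to a basic subsequence. The closed convex sets

$$T_{1/n}=C\cap\overline{\operatorname{span}}\{x_k\mid k\ge n\}$$

then decrease to $T_0=\{0\}$. It follows that $\{(u,x)\mid x\in T_u\}$ is closed. Let $\chi(u,x)$ be $0$ on this set and $1$ elsewhere. Then $\chi$ is lsc, quasiconvex in $x$, and continuous in $u$. Fix $y_0\in D$ and set

$$F(u,x,y_0)=\chi(u,x),\qquad F(u,x,y)=\chi(u,x)-1\quad(y\ne y_0).$$

This function has the required convexity and semi-continuity properties. Condition (MN) holds with $M=\{0\}$, $N=\{y_0\}$ and $\beta=-\alpha=\frac12$, since $\gamma(0)=\eta(0)=0$, $C_N(0)=\{0\}$ and $D_M(0)=\{y_0\}$.

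Finally, $S(u)=T_u\times\{y_0\}$. As $x_n\in T_{1/n}$, upper semi-continuity of $S$ at $0$ would force $x_n\to0$, which is false. ∎

**Remark 2.** If $F(u^*,x,y)$ is separately continuous in $x$ and $y$, local compactness follows from the other hypotheses of Theorem 1, so for such functions the statement in [13] needs no correction. Indeed, $V=C_N(u^*)$ is then a compact neighborhood of the point $x^*$ of Step 1. Given $x\in C$, choose $t\in(0,1)$ so small that the homothety $H(z)=x^*+t(z-x^*)$ sends $x$ into the interior of $V$ relative to $C$. Then $C\cap H^{-1}(V)$ is a compact neighborhood of $x$. The same argument applies to $D$.
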